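\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\PP}{\mathbb{P}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Bandits with Free Observations:\\ An Elementary Proof of Bounded Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic bandits in which a fraction $\epsilon$ of the stages come with a free look at an arm of the agent's choice. Degenne, Garcelon and Perchet gave an algorithm whose regret in this model is bounded in time and logarithmic in $1/\epsilon$. We give a short, self-contained proof of their theorem, for the same algorithm and under the same assumptions.

Specifically, we bound the regret by a multiple of $\sum_i \frac{1}{\Delta_i}\log\frac{K}{\epsilon\Delta_i^2}$. This implies the original guarantee with its two additive terms removed. The only result we quote is Hoeffding's maximal inequality.
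\end{abstract}

\section{INTRODUCTION}

In a stochastic multi-armed bandit, an agent learns about an arm only by playing it, and her regret grows logarithmically with time. Suppose now that she may also inspect an arm at no cost, about once every $1/\epsilon$ stages. \citet{DGP} showed that the regret then stops growing. Their main result (their Theorem~4) concerns an algorithm which eliminates arms using the free observations and plays the survivors with the index policy OCUCB-n of \citet{Lat}. For small $\epsilon$, its regret is at most of order $\sum_i \log(1/\epsilon)/\Delta_i$, where the $\Delta_i$ are the gaps of the arms.

The original proof has two long parts. One is Lattimore's regret theorem for OCUCB-n, which is imported. The other is a sharp analysis of the elimination times. It uses a new maximal inequality, binomial tail bounds, two branches of the Lambert function, and a comparison of complexity terms that change from one epoch to the next.

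We replace both parts. Our first observation is that the complexity term inside the logarithm of the theorem is at least the number $K$ of arms and at least $1/\Delta_i^2$. Polynomial losses in these quantities are therefore harmless, so a union bound is enough for the elimination, and a plain $\sum_i \log (n)/\Delta_i$ bound is enough for $n$ stages of OCUCB-n. Our second observation is that this plain bound has a direct proof: along every trajectory, the regret of OCUCB-n is controlled by its own square root.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:upper} recalls the algorithm and states the theorem together with the three lemmas behind it. Complete proofs are in Appendix~\ref{app}.

\subsection{RELATED WORKS}

The model, the algorithm and the theorem are due to \citet{DGP}, as is the plan of bounding the regret epoch by epoch. We know of no other proof of this theorem. Their Theorem~3, applied to uniformly spread free observations, gives the same order as \eqref{eq:main} below for a different algorithm. They also prove lower bounds, which we do not revisit. More recently, \citet{HZT} studied a related model where all free samples precede the first pull.

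\citet{Lat} analyses OCUCB-n through a random set of optimistic arms, a comparison between their pull counts, and several dedicated concentration lemmas. His theorem has a sharper logarithm than our Lemma~\ref{lem:ocucb} and covers $1$-sub-Gaussian noise. Neither refinement is needed here.

Several of our steps are borrowed. Splitting a gap into an excess of the pulled index and a deficit of the optimal index is usual in analyses of MOSS \citep{AB,BL,GHMS}, and so is peeling over a geometric grid. Solving an inequality that has the regret on both sides is the self-bounding technique \citep{GSE,WL,ZS}. The elimination argument is the classical one of \citet{EMM}. That squaring epoch lengths preserves logarithmic bounds is known from \citet{AO} and \citet{BK}. What we add is the pair of observations above, and in particular the trajectory-wise treatment of OCUCB-n.

\section{BANDITS, REGRET AND FREE OBSERVATIONS}\label{sec:model}

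There are $K\ge2$ arms, indexed by $[K]=\{1,\dots,K\}$. The reward vectors $(X_t^{(1)},\dots,X_t^{(K)})\in[0,1]^K$ are i.i.d.\ over the stages $t\geq 1$, with means $\mu^{(1)}>\mu^{(2)}\ge\dots\ge\mu^{(K)}$. The gap of arm $i$ is $\Delta_i=\mu^{(1)}-\mu^{(i)}\le 1$. At stage $t$ the agent pulls an arm $i_t$ and sees its reward. Her regret after $T$ stages is
\[
R_T=\sum_{t=1}^T\Delta_{i_t}.
\]

At some stages she may also see the reward of an arm that she selects, and this adds nothing to $R_T$. Such free observations come at a rate $\epsilon\in(0,1]$, in one of two ways. In the \emph{random} setting, each stage offers one with probability $\epsilon$, independently of the other stages and of the rewards. In the \emph{periodic} setting, they follow a fixed schedule in which any $d$ consecutive stages offer at least $\lfloor\epsilon d\rfloor$ of them. Our proof covers both.

\section{ALGORITHM AND UPPER BOUND}\label{sec:upper}

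\subsection{THE ACTIVE ALGORITHM}

Algorithm~\ref{algo} runs two subroutines side by side. Both restart at each epoch, and each uses only its own samples.

\paragraph{OCUCB-n.} Given a set $S$ of arms and parameters $\eta>1$ and $\rho\in[1/2,1]$, this policy first pulls every arm of $S$ once. At each later stage $t$ of its run, it pulls an arm $i\in S$ maximizing
\[
\hat\mu^{(i)}+\sqrt{\frac{2\eta\log B_i}{N_i}},
\qquad
B_i=\max\left\{e,\ \log t,\ \frac{t\log t}{\sum_{j\in S}\min\{N_i,\,N_j^\rho N_i^{1-\rho}\}}\right\}.
\]
Here $N_i$ and $\hat\mu^{(i)}$ are the number of pulls and the empirical mean of arm $i$ before stage $t$.

\paragraph{Explore-Then-Commit (ETC).} This subroutine has a horizon parameter $\tau$ and starts with all $K$ arms active. Its sweep number $s=1,2,\dots$ spends one free observation on each active arm. With $\hat\mu_s^{(i)}$ the mean of the $s$ observations of arm $i$, it then discards every arm $i$ for which
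\[
\hat\mu_s^{(i)}+r_s<\max_{j\text{ active}}\hat\mu_s^{(j)}-r_s,
\qquad r_s=\sqrt{\frac2s\log\frac\tau s}.
\]
This radius corresponds to the choice $\alpha=1$ made in the theorem of \citet{DGP}.

\begin{algorithm}[ht]
\caption{The active algorithm of \citet{DGP}.}\label{algo}
\begin{algorithmic}
\State $S_0\gets[K]$.
\For{epochs $m=0,1,2,\dots$, lasting $d_m=2^{2^m}$ stages}
\State Let OCUCB-n choose the pulls within $S_m$.
\State Let ETC, with $\tau=d_{m+1}^{3/2}\log d_{m+1}$, choose the free observations.
\State $S_{m+1}\gets$ the arms still active in ETC when the epoch ends.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{REGRET BOUND}

For $i\ge2$, the complexity term of \citet{DGP} is
\[
H_{i,\rho}=\frac{i}{\Delta_i^2}+\sum_{j=i+1}^K\frac{1}{\Delta_i^{2(1-\rho)}\Delta_j^{2\rho}}.
\]

\begin{theorem}\label{thm}
There is a universal constant $c$ such that, for all $\eta>1$, $\rho\in[1/2,1]$, $\epsilon\in(0,1]$ and $T\ge1$, Algorithm~\ref{algo} satisfies
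\begin{equation}\label{eq:main}
\EE R_T\le c\,\eta\sum_{i=2}^K\frac1{\Delta_i}\log\frac{K}{\epsilon\Delta_i^2}.
\end{equation}
Consequently, with $C_\eta=5c\eta/4$,
\begin{equation}\label{eq:orig}
\EE R_T\le C_\eta\sum_{i=2}^K\frac4{\Delta_i}\max\left\{\log\frac1\epsilon,\ \log\sqrt{H_{i,\rho}}\right\}.
\end{equation}
\end{theorem}

Theorem~4 of \citet{DGP} is \eqref{eq:orig} with $51K+O\big(\sum_{i\geq 2}\Delta_i^{-1}(\log\log(H_{i,1}/\epsilon))^2\big)$ added on the right. There, $C_\eta$ is a constant depending only on $\eta$, inherited from \citet{Lat}. Neither paper gives it a value, so we make no numerical comparison.

The proof rests on three lemmas. The first controls the largest normalized deviation of an empirical mean.

\begin{lemma}\label{lem:dev}
Let $\overline Y_s$ be the average of the first $s$ terms of an i.i.d.\ sequence in $[0,1]$ with mean $\mu$. For $n\ge2$, the variable $W=\max_{1\le s\le n}\exp\big(s(\overline Y_s-\mu)^2/2\big)$ satisfies $\EE W^2\le20(\log n)^{3/4}$.
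\end{lemma}

The second bounds the cost of an epoch in which the best arm is available.

\begin{lemma}\label{lem:ocucb}
If $1\in S$ and $n\ge2$, then $n$ stages of OCUCB-n on $S$ have expected regret at most
\[
1600\,\eta\sum_{i\in S\setminus\{1\}}\frac{\log n}{\Delta_i}.
\]
\end{lemma}

The usual proof for UCB does not apply, because $B_1$ can be as small as $\log t$. Instead we bound the amount by which the index of arm $1$ falls short of $\mu^{(1)}$. When $\rho\ge1/2$, this amount is controlled by the square roots of the pull counts, and hence by the regret itself.

The third lemma says that ETC keeps the best arm and eventually drops the others.

\begin{lemma}\label{lem:etc}
Let $A_i=130K/(\epsilon\Delta_i^2)$. For all $m\ge0$ and $i\ge2$,
\[
\PP\{1\notin S_{m+1}\}\le 2Kd_m^{-7}
\qquad\text{and}\qquad
\PP\{i\in S_{m+1}\}\le A_i\,d_m^{-1/2}.
\]
\end{lemma}

Arm $i$ thus costs a multiple of $\log (d_m)/\Delta_i$ per epoch, until $d_m$ reaches a fixed power of $A_i$. These costs double at each epoch, so they add up to a multiple of $\log (A_i)/\Delta_i$.

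\section{CONCLUSION}

The bounded regret of the active algorithm follows from coarse estimates on its two subroutines, and both have short direct proofs. The resulting bound has no remainder terms, and its constant stays bounded as $\eta$ tends to $1$. We made no attempt to optimize the numerical factors.

\appendix

\section{UPPER BOUND PROOF}\label{app}

As usual, when studying one run of a subroutine, we regard the successive samples of each arm as an i.i.d.\ sequence drawn in advance. We never use independence between the two subroutines within an epoch.

\subsection{Concentration}

In the notation of Lemma~\ref{lem:dev}, the maximal inequality of \citet[Section~2]{Hoe} states that for all $u\ge1$ and $z\ge0$,
\begin{equation}\label{eq:hoeffding}
\PP\Big\{\max_{1\le s\le u}s\,|\overline Y_s-\mu|\ge z\Big\}\le2e^{-2z^2/u}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Cover $[1,n]$ by $L=\lceil\log_{3/2}n\rceil\le4\log n$ intervals $[a,3a/2]$ with $a\geq 1$. If $W^2\ge w\ge1$, one of them contains an $s$ with $s|\overline Y_s-\mu|\ge\sqrt{a\log w}$. By \eqref{eq:hoeffding}, this has probability at most $2w^{-4/3}$ for each interval. Hence
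\[
\EE W^2\le\int_0^\infty\min\{1,2Lw^{-4/3}\}\,dw=4(2L)^{3/4}\le20(\log n)^{3/4}.\qedhere
\]
\end{proof}

\subsection{One Epoch of OCUCB-n}

\begin{proof}[Proof of Lemma~\ref{lem:ocucb}]
We may assume $|S|\ge2$. Sums over arms are restricted to $S$. Let $W_j\geq 1$ be the variable of Lemma~\ref{lem:dev} for the samples of arm $j$, and let $n_j$ be the number of pulls of this arm during the $n$ stages. The regret is $R=\sum_{j\ne1}\Delta_jn_j$. Put $Q=\sum_{j\ne1}\sqrt{n_j}$ and $b=2\sqrt{\eta\log n}$.

\medskip\noindent\textbf{One pull.}
Consider a stage $t\le n$ after the initial pulls, so that $t\ge3$, at which an arm $i\ne1$ is pulled. Write $x_j=\sqrt{N_j}\,|\hat\mu^{(j)}-\mu^{(j)}|$ and $b_j=\sqrt{2\eta\log B_j}$. The index of arm $i$ is at least that of arm $1$, so
\[
\Delta_i\le\frac{x_i+b_i}{\sqrt{N_i}}+\frac{x_1-b_1}{\sqrt{N_1}}.
\]
We have $b_i\le b$ because $B_i\le n^2$. Moreover, $x-y\le e^{(x^2-y^2)/2}$ for all $x,y\ge0$, since $(x-y)^2\le x^2-y^2\le e^{x^2-y^2}$ when $x\ge y$. This gives $x_i\le W_i$ and $x_1-b_1\le W_1B_1^{-\eta}\le W_1/B_1$.

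As $\rho\ge1/2$, we have $\min\{1,v^\rho\}\le\sqrt v$ for $v>0$. With $v=N_j/N_1$, this shows that the denominator in $B_1$ is at most $\sqrt{N_1}\sum_j\sqrt{N_j}$. Using also $\sqrt{N_1N_i}\le t\le t\log t$,
\[
\frac1{B_1\sqrt{N_1}}\le\frac{\sqrt{N_1}+Q}{t\log t}\le\frac1{\sqrt{N_i}}+\frac{Q}{t\log t}.
\]
Altogether,
\begin{equation}\label{eq:pull}
\Delta_i\le\frac{b+W_i+W_1}{\sqrt{N_i}}+\frac{W_1Q}{t\log t}.
\end{equation}

\medskip\noindent\textbf{All pulls.}
Bound the first pull of arm $i$ by $\Delta_i\le1\le b+W_i+W_1$, and the later ones by \eqref{eq:pull}. Since $1+\sum_{s=1}^{k-1}s^{-1/2}\le2\sqrt k$ for $k\ge1$, we obtain
\[
R\le\sum_{i\ne1}V_i\sqrt{n_i},
\qquad\text{where}\quad V_i=2b+2W_i+(2+\lambda)W_1,
\quad \lambda=\sum_{t=3}^n\frac1{t\log t}.
\]
Now $2V_i\sqrt{n_i}\le\Delta_in_i+V_i^2/\Delta_i$, and the terms $\Delta_in_i$ add up to $R$. Therefore, on every trajectory,
\[
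R\le\sum_{i\ne1}\frac{V_i^2}{\Delta_i}.
\]

\medskip\noindent\textbf{Expectation.}
Comparison with an integral gives $\lambda\le1+\log\log n$. As $\log v\le8(v^{1/8}-1)$ for $v>0$, it follows that $4+\lambda\le8(\log n)^{1/8}$. By the triangle inequality in $L^2$ and Lemma~\ref{lem:dev},
\[
\sqrt{\EE V_i^2}\le2b+(4+\lambda)\sqrt{20}\,(\log n)^{3/8}\le40\sqrt{\eta\log n}.\qedhere
\]
\end{proof}

\subsection{One Epoch of Explore-Then-Commit}

\begin{proof}[Proof of Lemma~\ref{lem:etc}]
Write $d=d_m\geq 2$, so that $\tau=2d^3\log d\in[d^3,d^4]$. The epoch has at most $d$ sweeps, and for $1\le s\le d$,
\[
4\log d\le s\,r_s^2\le8\log d.
\]
Let $\mathcal C$ be the event that $|\hat\mu_s^{(j)}-\mu^{(j)}|\le r_s$ for all $j\in[K]$ and $s\le d$. By \eqref{eq:hoeffding} and a union bound, it fails with probability at most $Kd\cdot2d^{-8}=2Kd^{-7}$. On $\mathcal C$, arm $1$ is never discarded, since $\hat\mu_s^{(1)}+r_s\ge\mu^{(1)}\ge\hat\mu_s^{(j)}-r_s$ for all $j$. This proves the first claim.

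Let $F$ be the number of free observations in the epoch. At least $\lfloor F/K\rfloor$ sweeps are completed. On $\mathcal C$, arm $i$ survives sweep $s$ only if $\Delta_i\le4r_s$, which requires $s\le128\log (d)/\Delta_i^2$. As $\log d\le\sqrt d$, the event $\mathcal C\cap\{i\in S_{m+1}\}$ thus implies
\[
F+1\le K\big(\lfloor F/K\rfloor+1\big)\le\frac{129K\sqrt d}{\Delta_i^2}.
\]
On the other hand, $\EE\frac1{F+1}\le\frac1{\epsilon d}$. This is immediate in the periodic setting. In the random setting $F$ is binomial, and
\[
\EE\frac1{F+1}=\int_0^1\EE(1-u)^F\,du=\int_0^1(1-\epsilon u)^d\,du\le\frac1{\epsilon d}.
\]
Markov's inequality applied to $1/(F+1)$ now yields
\[
\PP\{i\in S_{m+1}\}\le2Kd^{-7}+\frac{129K}{\epsilon\Delta_i^2\sqrt d}\le\frac{A_i}{\sqrt d}.\qedhere
\]
\end{proof}

\subsection{Summing over the Epochs}

\begin{proof}[Proof of Theorem~\ref{thm}]
The set $S_m$ is determined before epoch $m$ begins. Conditionally on the past, the expected regret of that epoch is bounded by Lemma~\ref{lem:ocucb} if $1\in S_m$, and by $d_m$ otherwise. Hence, for every $T$,
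\[
\EE R_T\le\sum_{m\ge0}d_{m+1}\PP\{1\notin S_{m+1}\}
+1600\,\eta\sum_{i=2}^K\frac1{\Delta_i}\sum_{m\ge0}\PP\{i\in S_m\}\log d_m.
\]
Since $d_{m+1}=d_m^2$, Lemma~\ref{lem:etc} bounds the first sum by $2K\sum_m d_m^{-5}\le K/2\le\sum_{i\ge2}1/\Delta_i$.

For the second, set $\ell_m=\log d_m$ and $f_i(x)=\min\{1,A_ie^{-x/4}\}$. Then $\PP\{i\in S_m\}\le f_i(\ell_m)$, by Lemma~\ref{lem:etc} for $m\ge1$ and because $f_i(\ell_0)=1$ for $m=0$. The function $f_i$ is non-increasing and the intervals $(\ell_m/2,\ell_m]$ are disjoint, so
\[
\sum_{m\ge0}\ell_mf_i(\ell_m)\le2\int_0^\infty f_i(x)\,dx=8\log(eA_i).
\]
As $K/(\epsilon\Delta_i^2)\ge2$ and $130e\le2^9$, we have $1\le\log(eA_i)\le10\log\frac K{\epsilon\Delta_i^2}$. This proves \eqref{eq:main}.

Finally, $H_{i,\rho}\ge1/\Delta_i^2$, and $H_{i,\rho}\ge i+(K-i)=K$ because all gaps are at most $1$. Therefore
\[
\log\frac K{\epsilon\Delta_i^2}\le\log\frac1\epsilon+4\log\sqrt{H_{i,\rho}}
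\le5\max\left\{\log\frac1\epsilon,\ \log\sqrt{H_{i,\rho}}\right\},
\]
and \eqref{eq:orig} follows.
\end{proof}

\end{document}
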